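\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathcal{P}}
\def\N{\mathcal{N}}
\def\V{\mathcal{V}}
\def\W{\mathcal{W}}
\def\tr{\operatorname{tr}}
\def\div{\operatorname{div}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\ip#1#2{\langle #1,#2\rangle}
\def\jx{\langle x\rangle}

\journal{}
\begin{document}

\begin{frontmatter}
\title{Non-uniqueness of Wasserstein barycenters for heavy-tailed $\varphi$-exponential distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We determine how heavy the tails of $\varphi$-exponential distributions can be before their Wasserstein barycenter ceases to be unique. When the variance is infinite, barycenters are understood as weak limits of ordinary barycenters. In dimension $d\geq2$, uniqueness holds for every $\varphi$ comparable to $s^q$ if and only if $q\leq\frac{d+4}{d+2}$. Beyond this value, five $\varphi$-exponential measures can have a continuum of barycenters outside their family. For $q$-Gaussian measures, new barycenters can branch off from the explicit one if and only if $q>\frac{d+3}{d+1}$, that is, for tails heavier than those of the Cauchy distribution. Three measures then suffice, and regularization by the Tsallis entropy does not restore uniqueness. In particular, McCann's uniqueness theorem for two measures has no analogue for barycenters, even among Student distributions.
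\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Barycenters beyond the Wasserstein space}
This paper concerns the barycenter problem
\begin{equation}\label{eq: barycenter}
\min_{\mu\in\P_2(\R^d)}\sum_{i=1}^n\frac{\lambda_i}{2}W_2^2(\mu,\mu_i).
\end{equation}
Here $\P_2(\R^d)$ is the set of probability measures with finite second moment, $W_2$ is the quadratic Wasserstein distance, and the weights $\lambda_i>0$ add up to one. We assume $d\geq2$ throughout. If some $\mu_i$ has infinite variance, the objective is identically infinite, but one can still approximate the data and pass to the limit.

\begin{definition}\label{def: barycenter}
A probability measure $\mu$ is a \emph{barycenter} of the probability measures $\mu_1,\dots,\mu_n$ if there are $\mu_i^k\in\P_2(\R^d)$, and minimizers $\mu^k$ of \eqref{eq: barycenter} for these data, such that $\mu_i^k\to\mu_i$ and $\mu^k\to\mu$ weakly.
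\end{definition}

By Proposition \ref{prop: potentials} below, this is equivalent to the usual optimality conditions for \eqref{eq: barycenter}, which involve no moments. For data in $\P_2(\R^d)$ it gives exactly the minimizers. We ask whether the barycenter of $\varphi$-exponential measures remains unique, and hence explicit, when the variance is infinite.

\subsection{Literature review}
Agueh and Carlier \cite{AC} proved that \eqref{eq: barycenter} has a unique solution if the data lie in $\P_2(\R^d)$ and one of them has a density. They related the problem to the multi-marginal transport problem of Gangbo and \'Swi\k{e}ch \cite{GS}. For Gaussian data with covariances $A_i$, the solution is Gaussian, and its covariance is the unique positive definite solution of
\begin{equation}\label{eq: matrix}
X=\sum_{i=1}^n\lambda_i\big(X^{1/2}A_iX^{1/2}\big)^{1/2},
\end{equation}
see \cite{AC,BJL}. Regularized barycenters were introduced in \cite{BCP}, and those regularized by the Boltzmann entropy were described by a Monge--Amp\`ere system in \cite{CEK}.

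Our starting point is the work of Kum, Duong, Lim and Yun \cite{KDLY}, who looked for large classes of measures with explicit barycenters. Building on \cite{Takatsu}, they showed that \eqref{eq: matrix} also gives the unique barycenter of $\varphi$-exponential measures. They found a similar equation for $q$-Gaussian measures with $q<\frac{d+4}{d+2}$ regularized by the Tsallis entropy. Location-scatter families were considered in \cite{ABCM}, and Aldrigo \cite{Aldrigo} proves closure and uniqueness for every rotation invariant generator in $\P_2(\R^d)$. All of these results require finite variance.

For two measures this requirement is superfluous. McCann \cite{McCann} proved, with no moment assumption, that a measure with a density has exactly one cyclically monotone coupling with any other probability measure. This coupling is induced by the almost everywhere unique gradient of a convex function that transports the first measure to the second. Two densities therefore always have exactly one barycenter.

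Some anomalies are known for three marginals. The expectation of a sum of three non-integrable random variables is not determined by their laws \cite{Simons}, and three Cauchy variables can add up to any constant in an interval \cite{PRWW}. Petrache \cite{Petrache} constructed a cyclically monotone, non-optimal plan with three discrete marginals, for a specially designed cost that takes infinite values. These are the closest precedents we know of. They do not decide uniqueness for the quadratic cost and smooth densities.

\subsection{$\varphi$-exponential distributions with heavy tails}
For a positive, increasing and continuous function $\varphi$ on $(0,\infty)$, let $\exp_\varphi$ be the inverse of $\ln_\varphi(t)=\int_1^t ds/\varphi(s)$. Given $1<q<\frac{d+2}{d}$, we write $\varphi\in\Phi_q$ if $\varphi(s)/s^q$ lies between two positive constants on $(0,1]$. For a symmetric positive definite matrix $A$, let $G_\varphi(A)$ be the probability measure with density proportional to
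\[
\exp_\varphi\big(-\ip{x}{A^{-1}x}\big).
\]
The constants used in \cite{Takatsu,KDLY} to make $A$ the covariance matrix can be absorbed by rescaling $\varphi$ and its argument. At infinity the density is comparable to $|x|^{-d-\nu}$, where
\begin{equation}\label{eq: nu}
\nu=\frac{2}{q-1}-d>0.
\end{equation}
The choice $\varphi(s)=s^q/(q-1)$ gives the $q$-Gaussian measure $G_q(A)$, with density proportional to $(1+\ip{x}{A^{-1}x})^{-(d+\nu)/2}$. This is a Student distribution with $\nu$ degrees of freedom. The values $q=\frac{d+4}{d+2}$ and $q=\frac{d+3}{d+1}$ correspond to $\nu=2$ and $\nu=1$.

\subsection{Main results of the paper}
The measure $G_\varphi(X)$, with $X$ given by \eqref{eq: matrix}, is always a barycenter of $G_\varphi(A_1),\dots,G_\varphi(A_n)$. Our first result shows that the bound on $q$ in \cite{KDLY} is the exact threshold for its uniqueness.

\begin{theorem}\label{thm: main 1}\
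\begin{enumerate}
\item If $1<q\leq\frac{d+4}{d+2}$, then $G_\varphi(X)$ is the only barycenter, for every $\varphi\in\Phi_q$ and all matrices and weights.
\item If $\frac{d+4}{d+2}<q<\frac{d+2}{d}$, then there are $\varphi\in\Phi_q$ and five measures $G_\varphi(A_i)$ with a continuum of barycenters that are not $\varphi$-exponential, even up to translation.
\end{enumerate}
\end{theorem}

For exact powers there is a second threshold.

\begin{theorem}\label{thm: main 2}\
\begin{enumerate}
\item If $\frac{d+3}{d+1}<q<\frac{d+2}{d}$, then there are three $q$-Gaussian measures whose barycenters include a curve through $G_q(X)$ with no other $q$-Gaussian point. For every regularization parameter $\gamma>0$, such triples also exist for the optimality system of the Tsallis-regularized problem.
\item If $\frac{d+4}{d+2}<q\leq\frac{d+3}{d+1}$, then $G_q(X)$ is an isolated barycenter, in the sense of Definition \ref{def: isolated}, for every $n$ and all matrices and weights.
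\end{enumerate}
\end{theorem}

For example, take the planar density proportional to
\begin{equation}\label{eq: example}
\big(1+x_1^2/400+x_2^2\big)^{-5/4}
\end{equation}
and its rotations by $\pm120^\circ$, with equal weights. These three measures have a continuum of barycenters. Each is a limit of the unique ordinary barycenters of compactly supported densities that converge to the data in total variation.

Theorem \ref{thm: main 1} collects Theorems \ref{thm: uniqueness} and \ref{thm: varphi}, and Theorem \ref{thm: main 2} collects Theorems \ref{thm: q-Gaussian} and \ref{thm: regularized}. The second part of Theorem \ref{thm: main 2} is local: we do not know whether distant barycenters can exist in that range.

The proofs of non-uniqueness linearize the Monge--Amp\`ere system of the barycenter. New barycenters branch off exactly when the linearized system has a solution that grows too fast to have finite energy, but more slowly than $|x|^2$, so that it can be added to a quadratic potential without destroying convexity. For two measures the maximum principle rules this out. For three or more we have a genuine elliptic system, and such systems can have anomalous homogeneous solutions, as in De Giorgi's example \cite{DeGiorgi}.

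\subsection{Organization of the paper}
Section \ref{sec: potentials} characterizes barycenters by convex potentials, and Section \ref{sec: uniqueness} proves uniqueness. Section \ref{sec: criterion} gives the branching criterion. We apply it to $q$-Gaussian measures in Section \ref{sec: q-Gaussian}, to the regularized problem in Section \ref{sec: regularized}, and to $\varphi$-exponential measures in Section \ref{sec: varphi}.

\section{Barycenters and convex potentials}\label{sec: potentials}
In this section we show that the optimality conditions of \cite{AC} characterize barycenters of arbitrary measures.

\begin{proposition}\label{prop: potentials}
A measure $\mu$ is a barycenter of $\mu_1,\dots,\mu_n$ if and only if there are convex functions $u_i:\R^d\to\R$ and random vectors $Y\sim\mu$, $Y_i\sim\mu_i$ such that, almost surely,
\begin{equation}\label{eq: potentials}
Y_i\in\partial u_i(Y),\qquad \sum_{i=1}^n\lambda_iu_i\leq\tfrac12|\cdot|^2\ \text{ on $\R^d$, with equality at $Y$}.
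\end{equation}
In this case $Y=\sum\lambda_iY_i$, and the $\mu_i^k$ in Definition \ref{def: barycenter} can be chosen compactly supported and convergent in total variation.
\end{proposition}

\begin{proof}
Under \eqref{eq: potentials}, the vector $\sum\lambda_iY_i$ is a subgradient at $Y$ of $\sum\lambda_iu_i$, hence of $\frac12|\cdot|^2$. So it equals $Y$.

Suppose first that the data lie in $\P_2(\R^d)$. The minimizers of \eqref{eq: barycenter} are the laws of $\sum\lambda_iY_i$ under the couplings that maximize $\E|\sum\lambda_iY_i|^2$; see \cite{AC} or \cite[Theorem 3]{Aldrigo}. By Kellerer's duality theorem \cite{Kellerer}, a coupling is maximal if and only if there are $\mu_i$-integrable functions $f_i:\R^d\to(-\infty,\infty]$ with $\sum\lambda_if_i(y_i)\geq\frac12|\sum\lambda_iy_i|^2$ everywhere and equality almost surely. The Legendre transforms $u_i=f_i^*$ then satisfy \eqref{eq: potentials}. Conversely, \eqref{eq: potentials} gives such functions $f_i=u_i^*$; they are integrable because each has an affine minorant and their weighted sum is integrable. Thus \eqref{eq: potentials} characterizes the minimizers.

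Now let the data be arbitrary. If \eqref{eq: potentials} holds, condition on $\{|Y|\leq k\}$. This preserves \eqref{eq: potentials} and makes all the vectors bounded, so it gives the required approximations.

Conversely, let $u_i^k,Y^k,Y_i^k$ correspond to the minimizers $\mu^k$. By tightness and Skorokhod's theorem, we may pass to a subsequence and assume that the random vectors converge almost surely. Fix a sample point at which they converge and satisfy \eqref{eq: potentials} for all $k$, and let $y^k$ be the value of $Y^k$ there. Adding constants with weighted sum zero, we arrange that $u_i^k(y^k)=\frac12|y^k|^2$. The $u_i^k$ then have affine minorants with bounded coefficients. The bound on their sum makes them locally uniformly bounded above. A subsequence converges locally uniformly, and \eqref{eq: potentials} passes to the limit.
\end{proof}

\section{Uniqueness of barycenters up to the threshold}\label{sec: uniqueness}
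In this section we prove uniqueness under a moment of order slightly less than two. Let $X$ solve \eqref{eq: matrix} and put
\[
T_i=X^{-1/2}\big(X^{1/2}A_iX^{1/2}\big)^{1/2}X^{-1/2},\qquad M_i=\lambda_iT_i,\qquad\kappa=\max_i\|M_i^{-1}\|.
\]
Then $T_iXT_i=A_i$, $\sum M_i=I$ and $\kappa\geq1$.

\begin{theorem}\label{thm: uniqueness}
Let $Z$ be a random vector with a rotation invariant law, and let $\mu_i$ be the law of $A_i^{1/2}Z$. The law of $X^{1/2}Z$ is a barycenter of $\mu_1,\dots,\mu_n$. It is the only one if $\E|Z|^{2-1/(128n\kappa)}<\infty$.
\end{theorem}

If $\varphi\in\Phi_q$ with $q\leq\frac{d+4}{d+2}$, then all moments of order less than two are finite. So this theorem gives the first part of Theorem \ref{thm: main 1}. The proof uses the test map $J(V)=|V|^{-\theta}V$ on $\R^n$, a device familiar from the $L^p$ theory of elliptic systems \cite{CM}.

\begin{lemma}\label{lem: J}
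Let $0<\theta\leq\frac12$, $b>0$, $|V'-V|\leq b$ and $R=|V|+b$. Then
\[
\big|R^\theta\big(J(V')-J(V)\big)-(V'-V)\big|\leq32\,\theta b.
\]
\end{lemma}

\begin{proof}
By homogeneity we may take $R=1$. The segment $[V,V']$ lies in the unit ball, where $\|DJ(w)-I\|\leq(1+\theta)|w|^{-\theta}-1$. If $b\leq\frac14$, then $|w|\geq\frac12$ on the segment, and this bound is at most $3\theta$. If $b>\frac14$, its integral along the segment is at most
\[
2\int_0^1\big((1+\theta)r^{-\theta}-1\big)\,dr=\frac{4\theta}{1-\theta}\leq32\,\theta b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: uniqueness}]
Let $\bar\mu$ be the law of $X^{1/2}Z$. Since $T_i$ transports $\bar\mu$ to $\mu_i$, the potentials $\frac12\ip{T_iy}{y}$ show that $\bar\mu$ is a barycenter.

Let $u_i,Y,Y_i$ be any solution of \eqref{eq: potentials}. Define
\begin{gather*}
Z_i=T_i^{-1}Y_i,\qquad\xi_i=Z_i-Y,\qquad c=\tfrac12\sum_i\ip{M_i\xi_i}{\xi_i},\\
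v_i(y)=\lambda_iu_i(y)-\tfrac12\ip{M_iy}{y},\qquad V=(v_1,\dots,v_n).
\end{gather*}
Then $Z_i\sim\bar\mu$ and $\sum M_i\xi_i=0$. Moreover $\sum v_i\leq0$, with equality at $Y$. By convexity of $u_i$,
\[
v_i(Y+h)-v_i(Y)=\ip{M_i\xi_i}{h}-\tfrac12\ip{M_ih}{h}+r_i(h),\qquad r_i(h)\geq0.
\]
Summing over $i$ gives $\sum r_i(h)\leq\frac12|h|^2$. The Cauchy--Schwarz inequality then yields
\[
|V(Y+h)-V(Y)|\leq\sqrt{2c}\,|h|+|h|^2.
\]
In particular $V$ grows at most quadratically. Taking $h=\xi_i$ in the last two displays and using $|\xi_i|^2\leq2\kappa c$, we obtain
\[
\sum_i\big(v_i(Z_i)-v_i(Y)\big)\geq c,\qquad|V(Z_i)-V(Y)|\leq4\kappa c.
\]

Let $\theta=1/(256n\kappa)$. On the event $\{c>0\}$, apply Lemma \ref{lem: J} with $b=4\kappa c$. Since $\sum_iJ_i(V(Y))=0$, it gives
\[
R^\theta\sum_iJ_i\big(V(Z_i)\big)\geq c-128n\kappa\theta c=\frac c2>0.
\]
On $\{c=0\}$ this sum vanishes. On the other hand, $|J(V(z))|\leq C(1+|z|)^{2-2\theta}$ is $\bar\mu$-integrable, so
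\[
\E\sum_iJ_i\big(V(Z_i)\big)=\int\sum_iJ_i\big(V(z)\big)\,d\bar\mu(z)\leq0.
\]
Hence $c=0$ almost surely, and $Y=Z_1\sim\bar\mu$.
\end{proof}

\section{A criterion for non-uniqueness}\label{sec: criterion}
In this section we reduce the branching of barycenters to a linear problem at infinity. Fix $0<\nu<2$, $\Lambda>1$ and a smooth function $f:(0,\infty)\to(0,\infty)$ with
\begin{equation}\label{eq: profile}
f(\Lambda^2\tau)=\Lambda^{-d-\nu}f(\tau).
\end{equation}
Let $\rho$ be the probability density proportional to $f(1+|x|^2)$, and let $G(A)$ be its image under $A^{1/2}$. We put
\[
\rho_\infty(x)=f(|x|^2),\qquad s_0=1+\frac\nu2,\qquad\jx=(1+|x|^2)^{1/2}.
\]
Fix an integer $k>d/2$. The weighted Sobolev space $H^k_s$ has the norm
\[
\|v\|^2=\sum_{j\leq k}\int_{\R^d}|\nabla^jv|^2\jx^{2j-2s-d}\,dx.
\]
The space $\dot H^k_s$ on $\R^d\setminus\{0\}$ is defined with $|x|$ in place of $\jx$. Smooth functions with compact support are dense in both spaces. The Sobolev inequality on rescaled dyadic annuli shows that elements of $H^k_s$ are continuous and $O(\jx^s)$, and that $H^k_s$ is an algebra for $s\leq0$.

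\subsection{The Monge--Amp\`ere system}
We parametrize the data by symmetric positive definite matrices $B_1,\dots,B_n$:
\begin{equation}\label{eq: data}
X=\sum_iB_i^{-1},\qquad A_i=X^{-1/2}(\lambda_iB_i)^{-2}X^{-1/2}.
\end{equation}
Then $X$ solves \eqref{eq: matrix}. Every tuple $(A_i)$ arises in this way, with $B_i^{-1}=\lambda_i(X^{1/2}A_iX^{1/2})^{1/2}$. We look for potentials of the form
\begin{equation}\label{eq: ansatz}
\lambda_iu_i(X^{1/2}x)=\tfrac12\ip{B_i^{-1}x}{x}+v_i(x).
\end{equation}
If $\sup|D^2v|$ is small, then $u_i$ is convex and $x\mapsto x+B_i\nabla v_i(x)$ is a diffeomorphism. It transports the probability density
\[
\rho_i[v]=\rho(x+B_i\nabla v_i)\det(I+B_iD^2v_i)
\]
to $\rho$. Since $\nabla u_i(X^{1/2}x)=X^{-1/2}(\lambda_iB_i)^{-1}(x+B_i\nabla v_i)$, the map $\nabla u_i$ transports $X^{1/2}_\#\rho_i[v]$ to $G(A_i)$.

Let $E=\{a\in\R^n:\sum a_i=0\}$, and let $P$ be the orthogonal projection onto $E$. The identity $\sum\lambda_iu_i=\frac12|\cdot|^2$ says that $v$ takes values in $E$. The densities $\rho_i[v]$ are positive. Hence the functions \eqref{eq: ansatz} are the potentials of a barycenter if and only if $v$ is $E$-valued and all the $\rho_i[v]$ coincide, that is,
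\begin{equation}\label{eq: MA}
\N(v):=P\big(\rho_i[v]/\rho\big)_{i=1}^n=0.
\end{equation}
The linearization of $\N$ at $v=0$ is
\[
Lv=P\big(\rho^{-1}\div(\rho B_i\nabla v_i)\big)_{i=1}^n.
\]
Let $L_\infty$ be the same operator with $\rho_\infty$ in place of $\rho$. For $z\in\C$, let $\W_z$ be the space of smooth $w:\R^d\setminus\{0\}\to E\otimes\C$ with $w(\Lambda x)=\Lambda^zw(x)$.

\begin{definition}\label{def: isolated}
A real number $s$ is an \emph{exponent} if $L_\infty w=0$ for some non-zero $w\in\W_z$ with $\Re z=s$. The barycenter $G(X)$ is \emph{isolated} if, for each $s\in(s_0,2)$, no other barycenter has potentials \eqref{eq: ansatz} with $v$ sufficiently small in $H^{k+2}_s$.
\end{definition}

\begin{theorem}\label{thm: criterion}
If there is an exponent in $(s_0,2)$, then $G(X)$ lies on a curve of distinct barycenters of $G(A_1),\dots,G(A_n)$. They have positive densities, and only $G(X)$ is an affine image of $\rho$. If there is no exponent in $(s_0,2)$, then $G(X)$ is isolated.
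\end{theorem}

\subsection{The linearized operator}
Let $\Omega=\{1<|x|<\Lambda\}$ and $z^*=2s_0-\bar z$. Inner products are conjugate linear in the second variable. For $w\in\W_z$ and $w'\in\W_{z^*}$, the boundary terms on the two spheres cancel, so
\begin{equation}\label{eq: Green}
-\int_\Omega\ip{L_\infty w}{w'}\rho_\infty=\sum_i\int_\Omega\ip{B_i\nabla w_i}{\nabla w_i'}\rho_\infty.
\end{equation}
The next lemma uses the standard method for elliptic operators on conical and periodic ends \cite{LM,Taubes}.

\begin{lemma}\label{lem: linear}
A bounded interval contains finitely many exponents, and $s_0$ is not an exponent. If $s\in(s_0,2)$ is not an exponent, then, on $E$-valued functions, $L$ maps $H^{k+2}_s$ onto
\[
\mathcal Y_s=\Big\{h\in H^k_{s-2}:\int Ph\,\rho=0\Big\}.
\]
Its kernel contains a non-constant function if and only if $(s_0,s)$ contains an exponent.
\end{lemma}

\begin{proof}
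\textbf{Step 1: the operator $L_\infty$.}
The operators $|x|^{2-z}L_\infty|x|^z$ form a holomorphic family of elliptic operators on the closed manifold $(\R^d\setminus\{0\})/\Lambda$. For $\Re z=s_0$ we have $z^*=z$. By \eqref{eq: Green} they are then symmetric with respect to $|x|^\nu\rho_\infty\,dx$ and injective, hence invertible. By the analytic Fredholm theorem they are invertible outside a closed discrete set. This set is invariant under $z\mapsto z+2\pi\mathrm i/\log\Lambda$, which proves the first assertion.

The transform $w\mapsto\sum_{j\in\mathbb Z}\Lambda^{-jz}w(\Lambda^j\cdot)$ intertwines $L_\infty$ with its restriction to $\W_z$. It is inverted by averaging over one period of the line $\Re z=s$. By Parseval's identity, $L_\infty:\dot H^{k+2}_s\to\dot H^k_{s-2}$ is therefore an isomorphism if $s$ is not an exponent. If $[s_0,s]$ contains no exponent, we can shift the line by Cauchy's theorem. The inverses for $s_0$ and $s$ then agree on $\dot H^k_{s_0-2}\cap\dot H^k_{s-2}$.

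\textbf{Step 2: the weight $s_0$.}
The squared norm of $H^1_{s_0}$ is comparable to $\int(|\nabla v|^2+\jx^{-2}|v|^2)\rho$. The Hardy--Poincar\'e inequality \cite{BDGV} states that
\[
\inf_a\int|v-a|^2\jx^{-d-\nu-2}\leq C\int|\nabla v|^2\jx^{-d-\nu}.
\]
So the energy $\sum_i\int\ip{B_i\nabla v_i}{\nabla v_i}\rho$ is coercive on $H^1_{s_0}$ modulo the constants in $E$. The Lax--Milgram theorem and elliptic estimates on dyadic annuli show that $L:H^{k+2}_{s_0}\to\mathcal Y_{s_0}$ is onto, with kernel $E$.

\textbf{Step 3: the weight $s$.}
By density, $L$ maps $H^{k+2}_s$ into $\mathcal Y_s$. Let $\chi$ be a smooth function that vanishes near $0$ and equals one near infinity. We have $\nabla\log(\rho/\rho_\infty)=O(|x|^{-3})$, with the corresponding bounds on derivatives. Hence
\begin{equation}\label{eq: error}
(L-L_\infty)(\chi w)\in H^k_{s-4}\subset H^k_{s_0-2}\qquad\text{whenever }\chi w\in H^{k+2}_s.
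\end{equation}
Given $h\in\mathcal Y_s$, let $w=L_\infty^{-1}(\chi h)\in\dot H^{k+2}_s$. Then $h-L(\chi w)\in\mathcal Y_{s_0}$, and surjectivity follows from Step 2.

Suppose that $0\neq w\in\W_z$ solves $L_\infty w=0$, with $s_0<\Re z<s$. Then $\chi w$ lies in $H^{k+2}_s$ but not in $H^{k+2}_{s_0}$. By \eqref{eq: error} and Step 2, $L(\chi w)=Lw_0$ for some $w_0\in H^{k+2}_{s_0}$. The real or imaginary part of $\chi w-w_0$ is a non-constant element of the kernel.

Finally, suppose that $(s_0,s)$ contains no exponent and that $Lv=0$ with $v\in H^{k+2}_s$. By \eqref{eq: error}, $L_\infty(\chi v)\in\dot H^k_{s_0-2}\cap\dot H^k_{s-2}$. Step 1 gives $v\in H^{k+2}_{s_0}$, so $v$ is constant by Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: criterion}]
Let $s\in(s_0,2)$ not be an exponent. For $v\in H^{k+2}_s$, the entries of $D^2v$ and $\nabla v/\jx$ lie in the algebra $H^k_{s-2}$, which embeds in the bounded continuous functions. The function $\Theta(x,a)=\rho(x+\jx a)/\rho(x)$ satisfies $|\nabla_x^j\nabla_a^l\Theta|\leq C_{jl}\jx^{-j}$ for $|a|\leq\frac12$. Composition with $\Theta$ is thus smooth on each rescaled dyadic annulus, with uniform bounds. It follows that $\N$ is a smooth map from a neighborhood of $0$ in $H^{k+2}_s$ to $H^k_{s-2}$, with $D\N(0)=L$. It takes values in $\mathcal Y_s$, because each $\rho_i[v]$ has mass one.

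As $\N$ is unchanged by adding constants, we restrict it to $\{v(0)=0\}$. By Lemma \ref{lem: linear} and the implicit function theorem, its zeros near $0$ form a manifold tangent to $\ker L\cap\{v(0)=0\}$. If $(s_0,2)$ contains no exponent, this manifold is a point, and $G(X)$ is isolated. Otherwise we choose $s$ above an exponent in $(s_0,2)$, and the manifold has positive dimension.

By McCann's theorem, a barycenter with a positive density determines each $\nabla u_i$. So distinct zeros give distinct barycenters. If such a barycenter is an affine image of $\rho$, then it is mapped to $G(A_i)$ by an affine map with symmetric positive definite linear part, since $\rho$ is radial. By McCann's theorem again, $\nabla v_i$ is affine. It is constant because $s<2$. The equality of the densities $\rho(x+B_i\nabla v_i)$ then forces $B_i\nabla v_i=a$ for a common vector $a$. Finally $0=\sum\nabla v_i=\sum B_i^{-1}a$, so $a=0$ and $v=0$.
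\end{proof}

\subsection{Persistence of exponents}
Twice below we replace a constraint by a large penalty, using the following lemma. We call a sesquilinear form $a$ \emph{degenerate} if $a(u,\cdot)=0$ for some $u\neq0$.

\begin{lemma}\label{lem: penalty}
Let $\V\subset\mathcal H$ be a compact embedding of Hilbert spaces. Let $a_\zeta$ be bounded forms on $\V$ that depend holomorphically on $\zeta$ in a disc about $0$. Let $b\geq0$ be a bounded Hermitian form with null space $\V_0$. Assume that, for some $c,C>0$ and all $\zeta$ in the disc,
\begin{equation}\label{eq: Garding}
\Re a_\zeta(u,u)+b(u,u)\geq c\|u\|_\V^2-C\|u\|_{\mathcal H}^2.
\end{equation}
Suppose that $a_\zeta|_{\V_0}$ is degenerate at $\zeta_0$ but not at $0$. Then, for large $\beta$, the form $a_\zeta+\beta b$ is degenerate on $\V$ at a point $\zeta_\beta$, and $\zeta_\beta\to\zeta_0$ as $\beta\to\infty$.
\end{lemma}

\begin{proof}
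For $\beta\geq1$, let $K_\beta(\zeta):\mathcal H\to\mathcal H$ be the solution operator of the coercive form $a_\zeta+\beta b+C\ip{\cdot}{\cdot}_{\mathcal H}$. Let $K_\infty(\zeta)$ be that of its restriction to $\V_0$. These operators are compact and holomorphic in $\zeta$. Degeneracy is equivalent to non-invertibility of $I-CK_\beta(\zeta)$.

Let $\beta_j\to\infty$, $\zeta_j\to\zeta$, and $h_j\rightharpoonup h$ in $\mathcal H$. Then $u_j=K_{\beta_j}(\zeta_j)h_j$ is bounded in $\V$, and $b(u_j,u_j)\to0$. Its weak limit points lie in $\V_0$, and testing against $\V_0$ identifies them with $K_\infty(\zeta)h$. By compactness of the embedding, $K_\beta\to K_\infty$ in operator norm, locally uniformly in $\zeta$.

By the analytic Fredholm theorem, $I-CK_\infty$ is invertible on every sufficiently small circle about $\zeta_0$. Suppose that $I-CK_\beta$ were invertible inside such a circle for arbitrarily large $\beta$. The maximum principle would bound these inverses uniformly at $\zeta_0$. Then $I-CK_\infty(\zeta_0)$ would be invertible, a contradiction.
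\end{proof}

\section{Barycenters for heavy-tailed $q$-Gaussian measures}\label{sec: q-Gaussian}
In this section $f(\tau)=\tau^{-(d+\nu)/2}$, so that $G=G_q$ and $\Lambda$ is arbitrary. Let $\Pi$ be the projection onto the first two coordinates, and let $e_1,e_2,e_3$ be the unit vectors at angles $2\pi j/3$ in this plane. For $0<\varepsilon<1$ we put
\begin{equation}\label{eq: three}
B_j=\Pi-(1-\varepsilon)\,e_j\otimes e_j+\delta(I-\Pi),\qquad\delta=\frac{1+3\varepsilon}{4}.
\end{equation}

\begin{theorem}\label{thm: q-Gaussian}\
\begin{enumerate}
\item Let $0<\nu<1$ and $\varepsilon(d+\nu)<\delta(1-\nu)$. Then the three measures $G_q(A_j)$ given by \eqref{eq: three} and \eqref{eq: data} have a curve of barycenters through $G_q(X)$, with no other $q$-Gaussian point.
\item If $1\leq\nu<2$, then $G_q(X)$ is isolated for all data.
\end{enumerate}
\end{theorem}

The second part rests on a weighted positivity property of the fractional Laplacian.

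\begin{lemma}\label{lem: fractional}
Let $1\leq\nu<2$, $s_0<\Re z<2$ and $\Im z\leq0$. Put $\alpha=\Re z-s_0$. There is a linear operator $K$ on smooth homogeneous functions of degree $z$ or $z-1$ that lowers the degree by $2\alpha$ and has the following properties.
\begin{enumerate}
\item $\partial_jK=K\partial_j$ on functions of degree $z$.
\item On functions of degree $z-1$, restricted to the unit sphere, $K$ multiplies the spherical harmonics of each degree by a non-zero number with argument in $[0,\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $0<\alpha<\frac12$. Since $\nu\geq1$, both $\Re z$ and $\Re z-2\alpha=\nu+2-\Re z$ lie in $(1,2)$. Let $r=|x|$ and $Q(\zeta)=\Gamma(\zeta+\alpha)/\Gamma(\zeta)$. For a spherical harmonic $S$ of degree $l$ and $\sigma\in\{z,z-1\}$, define
\[
K(r^\sigma S)=m_l(\sigma)\,r^{\sigma-2\alpha}S,\qquad
m_l(\sigma)=Q\Big(\frac{l-\sigma}{2}\Big)\,Q\Big(\frac{l+\sigma+d}{2}-\alpha\Big).
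\]
Up to a constant, this is the classical formula for $(-\Delta)^\alpha$. No pole of $\Gamma$ occurs, so the $m_l(\sigma)$ are finite and non-zero. They grow polynomially in $l$, so $K$ preserves smoothness.

Write $(x_j/r)S=S^++S^-$, with $S^\pm$ of degree $l\pm1$. Then
\[
\partial_j(r^\sigma S)=r^{\sigma-1}\big((\sigma-l)S^++(\sigma+l+d-2)S^-\big).
\]
From $\zeta Q(\zeta+1)=(\zeta+\alpha)Q(\zeta)$ we get
\begin{align*}
(z-l)\,m_{l+1}(z-1)&=(z-2\alpha-l)\,m_l(z),\\
(z+l+d-2)\,m_{l-1}(z-1)&=(z-2\alpha+l+d-2)\,m_l(z).
\end{align*}
This proves the first property.

For the second, write $m_l(z-1)=Q(a_1+\mathrm ib)\,Q(a_2-\mathrm ib)$, where
\[
b=-\frac{\Im z}{2}\geq0,\qquad a_1=\frac{l+1-\Re z}{2}>-\frac12,\qquad a_2=a_1+\frac{d+\nu}{2}.
\]
If $b=0$, both factors are positive. Indeed $a_1>0$ for $l\geq1$, while for $l=0$ both $a_1$ and $a_1+\alpha$ lie in $(-\frac12,0)$. If $b>0$, Euler's product formula shows that $Q(a+\mathrm ib)$ has argument
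\[
\vartheta(a)=\sum_{j\geq0}\big[\arg(a+j+\mathrm ib)-\arg(a+j+\alpha+\mathrm ib)\big].
\]
The terms are positive, so $\vartheta(a)\geq\vartheta(a+1)>0$. Replacing $\alpha$ by $1$ gives a telescoping sum, so $\vartheta(a)\leq\arg(a+\mathrm ib)<\pi$. Also $\vartheta$ decreases on $[0,\infty)$, because $a\mapsto\arg(a+\mathrm ib)$ is convex there. As $a_2\geq a_1+1>0$, the argument $\vartheta(a_1)-\vartheta(a_2)$ lies in $[0,\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: q-Gaussian}]
We apply Theorem \ref{thm: criterion} in both cases.

\textbf{Case 1: $0<\nu<1$.}
Let $\ell_j=\ip{e_j}{x}$ and $w_j=r^\sigma\ell_j$, so that $\sum w_j=0$. Put $a=\sigma-d-\nu$. Since $B_je_j=\varepsilon e_j$,
\[
\div(r^{-d-\nu}B_j\nabla w_j)=r^{a-2}\ell_j\Big(\varepsilon a+\sigma(\varepsilon+\tr B_j)+\sigma(a-2)\frac{\ip{B_jx}{x}}{r^2}\Big).
\]
By the triple angle formula, $4\ell_j^3-3|\Pi x|^2\ell_j$ does not depend on $j$. Hence neither does $\ell_j\ip{B_jx}{x}-\delta r^2\ell_j$, and $P$ annihilates this term. Using $\tr B_j=1+\varepsilon+(d-2)\delta$, we obtain
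\[
L_\infty w=\big(\delta\sigma(\sigma-\nu)-\varepsilon(d+\nu)\big)\,r^{-2}w.
\]
The coefficient is negative at $\sigma=\nu$ and, by hypothesis, positive at $\sigma=1$. Its root $\sigma\in(\nu,1)$ gives the exponent $1+\sigma\in(s_0,2)$.

\textbf{Case 2: $1\leq\nu<2$.}
Suppose that $(s_0,2)$ contains an exponent. Expanding the solution in a Fourier series in $\log r$, we find a non-zero solution $w$ that is homogeneous of some degree $z$ with $s_0<\Re z<2$. After complex conjugation we may assume $\Im z\leq0$. The function $Kw$ has degree $z-2\alpha=z^*$. So \eqref{eq: Green} and Lemma \ref{lem: fractional} give
\[
0=\sum_{l\geq0}\overline{m_l(z-1)}\,\sum_i\big\|B_i^{1/2}(\nabla w_i)_l\big\|^2_{L^2(\mathbb S^{d-1})},
\]
where $(\cdot)_l$ is the component of degree $l$. A non-negative combination of non-zero numbers with arguments in $[0,\pi)$ vanishes only if all its coefficients do. Thus $\nabla w=0$, and so $w=0$, a contradiction.
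\end{proof}

\begin{remark}
For $d=2$ and equal weights, $X$ is a multiple of $I$ and $A_j$ is a multiple of $B_j^{-2}$. The data are then congruent, and their level sets are ellipses with axis ratio $1/\varepsilon$. The hypothesis of the first part reads $1/\varepsilon>(5+7\nu)/(1-\nu)$. For $\nu=\frac12$ the right-hand side is $17$, while \eqref{eq: example} has axis ratio $20$.
\end{remark}

\section{Regularized barycenters for heavy-tailed $q$-Gaussian measures}\label{sec: regularized}
In this section we add to \eqref{eq: barycenter} the Tsallis term $\gamma\int\mu\ln_q\mu$ of \cite{KDLY}, where $\ln_qt=(t^{1-q}-1)/(1-q)$. The objective has no finite value for our data, so we take its first order optimality system as the definition. A positive density $\mu$ is a \emph{regularized barycenter} if there are convex functions $u_i$ with
\begin{equation}\label{eq: regularized}
(\nabla u_i)_\#\mu=\mu_i,\qquad\sum_i\lambda_iu_i-\tfrac12|\cdot|^2=\gamma(2-q)\ln_q\mu+\text{const}.
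\end{equation}

\begin{theorem}\label{thm: regularized}
Let $\frac{d+3}{d+1}<q<\frac{d+2}{d}$ and $\gamma>0$. There are three $q$-Gaussian measures with a curve of distinct regularized barycenters, exactly one of which is $q$-Gaussian.
\end{theorem}

\begin{proof}
Write $\rho=c_q\jx^{-2/(q-1)}$ and $m=2c_q^{1-q}(2-q)/(q-1)$. Take $B_j$ as in the first part of Theorem \ref{thm: q-Gaussian}. For $g>0$ put $X=gI+\sum B_j^{-1}$, and define $A_j$ by the second formula in \eqref{eq: data}. We first prove the claim for one small $g$, with $\gamma$ determined by
\[
g=\gamma m(\det X)^{(q-1)/2}.
\]
Up to normalization, these relations are the matrix equation of \cite{KDLY}. Substituting \eqref{eq: ansatz}, we see that \eqref{eq: regularized} holds if $v:\R^d\to\R^3$ is small and
\[
\frac{\rho_j[v]}{\rho}-\Big(1-\frac{2\sum_iv_i}{g\jx^2}\Big)^{-1/(q-1)}=0,\qquad j=1,2,3.
\]
The solution $v=0$ gives $G_q(X)$. With $\beta=2/((q-1)g)$, the linearization is
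\[
(L^\beta v)_j=\rho^{-1}\div(\rho B_j\nabla v_j)-\beta\jx^{-2}\sum_iv_i.
\]

The proofs of Lemma \ref{lem: linear} and Theorem \ref{thm: criterion} apply to this system, with $\R^3$-valued functions and with $|x|^{-2}$ in place of $\jx^{-2}$ in $L^\beta_\infty$. Indeed, the new term adds $\beta\int\jx^{-2}|\sum v_i|^2\rho$ to the energy, which is again coercive modulo the constants in $E$. It is annihilated by $P$, as is its nonlinear version, so the target space is still defined by $\int Ph\,\rho=0$. It also satisfies \eqref{eq: error}. In the last step of the proof of Theorem \ref{thm: criterion}, the equation for $a$ becomes $(gI+\sum B_j^{-1})a=0$.

It remains to find an exponent of $L^\beta_\infty$ in $(s_0,2)$. Let $\V$ consist of the $\C^3$-valued $u\in H^1_{\rm loc}(\R^d\setminus\{0\})$ with $u(\Lambda x)=\Lambda^{s_0}u(x)$, normed by $H^1(\Omega)$. Let $\mathcal H=L^2(\Omega)$, and put
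\begin{align*}
a_\zeta(u,u')&=\sum_j\int_\Omega\ip{B_j\nabla(|x|^\zeta u_j)}{\nabla(|x|^{-\bar\zeta}u_j')}\rho_\infty,\\
b(u,u)&=\int_\Omega|x|^{-2}\Big|\sum_ju_j\Big|^2\rho_\infty.
\end{align*}
Inequality \eqref{eq: Garding} holds for $|\zeta|<1$, because $\zeta$ enters only lower order terms. The space $\V_0$ consists of the $E\otimes\C$-valued functions. On it, $a_0$ is positive definite, and $a_\zeta$ is degenerate at $\zeta_0=1+\sigma-s_0$, with $\sigma$ the root found in Section \ref{sec: q-Gaussian}. For large $\beta$, Lemma \ref{lem: penalty} gives a null vector $u$ at some $\zeta$ near $\zeta_0$. Then $|x|^\zeta u$ solves $L_\infty^\beta w=0$, which gives the required exponent.

Finally, dilating all measures by $\sqrt t$ transforms \eqref{eq: regularized} into the same system with parameter $t^{1-d(q-1)/2}\gamma$. Since $d(q-1)<2$, every $\gamma>0$ is reached.
\end{proof}

\section{Barycenters for heavy-tailed $\varphi$-exponential measures}\label{sec: varphi}
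In this section we show that a bounded modulation of $s^q$ produces branching for every $\nu<2$, although exact powers do not for $\nu\geq1$.

\begin{theorem}\label{thm: varphi}
Let $\frac{d+4}{d+2}<q<\frac{d+2}{d}$, and let five weights be given. There are $\varphi\in\Phi_q$ and matrices $A_1,\dots,A_5$ such that $G_\varphi(X)$ lies on a curve of distinct barycenters of the measures $G_\varphi(A_j)$. No other point of this curve is a translate of a $\varphi$-exponential measure.
\end{theorem}

The idea is to let the local tail index alternate between $0$ and $4$ over long ranges of scales, with average $\nu$. Fix a smooth function $\omega_0:[0,1]\to[0,4]$ equal to $0$ near $0$ and to $4$ near $1$. Given $\ell\geq1$ and a large $T$, let $\omega$ be the $T$-periodic function that successively
\begin{itemize}
\item equals $0$ for a time $T_0=(1-\nu/4)T-\ell$,
\item follows $\omega_0(\cdot/\ell)$ for a time $\ell$,
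\item equals $4$ for a time $T_4=\nu T/4-\ell$,
\item follows $4-\omega_0(\cdot/\ell)$ for a time $\ell$.
\end{itemize}
Its mean is $\nu$. Hence
\begin{equation}\label{eq: planar profile}
\bar f(e^{2t})=\exp\Big(-2t-\int_0^t\omega\Big)
\end{equation}
satisfies \eqref{eq: profile} with $d=2$ and $\Lambda=e^T$. Now let $e_1,\dots,e_5\in\R^2$ be the unit vectors at angles $2\pi j/5$, and put
\[
\bar B_j=e_j^\perp\otimes e_j^\perp+\varepsilon\,e_j\otimes e_j,\qquad0<\varepsilon<1.
\]

\begin{proposition}\label{prop: planar}
Let $0<\nu<2$, $\ell\geq1$ and $\eta>0$. There are $\varepsilon$ and $T$ such that the planar operator $L_\infty$ defined by $\bar f$ and $\bar B_1,\dots,\bar B_5$ has an exponent in $(s_0,s_0+\eta)$, attained by an odd solution.
\end{proposition}

\begin{proof}
\textbf{Step 1: reduction to an ordinary differential equation.}
Write $y=e^t(\cos\theta,\sin\theta)$ and
\[
W(y)=e^t\big(p_1(t)\cos\theta+p_2(t)\cos^3\theta\big).
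\]
Let $w_j$ be $W$ rotated by $2\pi j/5$. Then $w$ is odd, and $\sum w_j=0$ because $W$ contains only the angular frequencies $1$ and $3$. For each $t$, the function $\div(\bar f(|y|^2)\bar B_5\nabla W)$ is a combination of $\cos\theta$, $\cos3\theta$ and $\cos5\theta$. The last of these is invariant under the five rotations. So $L_\infty w=0$ as soon as the first two coefficients vanish. These two conditions are the Euler--Lagrange equations of
\[
\frac12\int e^{-\int_0^t\omega}\,\big[\varepsilon(\partial_1W)^2+(\partial_2W)^2\big]_\theta\,dt,
\]
where $[\cdot]_\theta$ denotes the mean over $\theta$.

Put $c=\cos^2\theta$, $D_1=p_1'$ and $D_2=p_2'-2p_2$. Then
\[
\partial_1W=p_1+3cp_2+c(D_1+cD_2),\qquad\partial_2W=\sin\theta\cos\theta\,(D_1+cD_2).
\]
The means of $c,c^2,c^3,c^4$ are $\frac12,\frac38,\frac5{16},\frac{35}{128}$. The momenta, divided by the weight, are therefore
\[
\begin{pmatrix}\pi_1\\ \pi_2\end{pmatrix}
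=\frac1{128}\begin{pmatrix}16&8\\8&5\end{pmatrix}\begin{pmatrix}D_1\\D_2\end{pmatrix}
+\varepsilon\begin{pmatrix}{[c\,\partial_1W]_\theta}\\ {[c^2\partial_1W]_\theta}\end{pmatrix},
\]
and the equations read
\[
\pi_1'=\omega\pi_1+\varepsilon[\partial_1W]_\theta,\qquad\pi_2'=(\omega-2)\pi_2+3\varepsilon[c\,\partial_1W]_\theta.
\]
Thus $\Xi=(p_1,p_2,\pi_1,\pi_2)^T$ solves $\Xi'=\mathsf A_\varepsilon(\omega)\Xi$. The matrix $\mathsf A_\varepsilon$ is analytic in $\varepsilon$ near $0$, and
\begin{equation}\label{eq: ODE}
\mathsf A_0(\omega)=\begin{pmatrix}0&0&40&-64\\0&2&-64&128\\0&0&\omega&0\\0&0&0&\omega-2\end{pmatrix},\qquad
\partial_\varepsilon(\mathsf A_\varepsilon)_{32}\big|_{\varepsilon=0}=[3c]_\theta=\frac32.
\end{equation}

\textbf{Step 2: the dominant modes are coupled.}
The spectrum of $\mathsf A_0(0)$ is $\{2,0,0,-2\}$, and that of $\mathsf A_0(4)$ is $\{4,2,2,0\}$. The right and left eigenvectors of the two dominant eigenvalues are
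\begin{align*}
r_0&=(0,1,0,0)^T,&l_0&=(0,1,-32,32),\\
r_4&=(10,-32,1,0)^T,&l_4&=(0,0,1,0).
\end{align*}
For small $\varepsilon$ the dominant eigenvalues $\alpha_0,\alpha_4$ remain real and simple. We continue the eigenvectors analytically, with $l_0r_0=l_4r_4=1$. Let $\Psi_\uparrow$ and $\Psi_\downarrow$ be the propagators across the transitions from $0$ to $4$ and from $4$ to $0$. They do not depend on $T$. We claim that
\begin{equation}\label{eq: coupling}
(l_0\Psi_\downarrow r_4)(l_4\Psi_\uparrow r_0)\neq0\qquad\text{for all small }\varepsilon>0.
\end{equation}

At $\varepsilon=0$, the solution starting from $r_4$ keeps $\pi_2=0$, $\pi_1>0$ and $p_2<0$. The first factor equals $p_2-32\pi_1$ at the end of the transition, so it is negative.

At $\varepsilon=0$, the solution starting from $r_0$ is $e^{2t}r_0$, so the second factor vanishes. Denote $\partial_\varepsilon|_{\varepsilon=0}$ by a dot. Differentiating the eigenvector equations and using \eqref{eq: ODE} gives $(\dot r_0)_3=(\dot l_4)_2=\frac34$. Along the transition we have
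\[
\dot\pi_1'=\omega\dot\pi_1+\tfrac32e^{2t},\qquad\dot\pi_1(0)=\tfrac34.
\]
The derivative of the second factor is therefore $\frac34e^{2\ell}+\dot\pi_1(\ell)>0$. This proves \eqref{eq: coupling}.

\textbf{Step 3: the second multiplier.}
Fix $\varepsilon>0$ so small that \eqref{eq: coupling} holds and that the non-dominant eigenvalues of $\mathsf A_\varepsilon(0)$ and $\mathsf A_\varepsilon(4)$ have real parts less than $\eta/2$ and $2+\eta/2$, respectively. The monodromy matrix is
\[
\mathsf M=\Psi_\downarrow\,e^{T_4\mathsf A_\varepsilon(4)}\,\Psi_\uparrow\,e^{T_0\mathsf A_\varepsilon(0)}.
\]
Let $m_1,\dots,m_4$ be its eigenvalues, in order of decreasing modulus, and put $S=\alpha_0T_0+\alpha_4T_4$. As $T\to\infty$, the number $e^{-S}\tr\mathsf M$ tends to the product in \eqref{eq: coupling}. Hence $|m_1|\geq C^{-1}e^S$, with $C$ independent of large $T$. On the other hand,
\[
|m_1m_2|\leq\|\mathsf M\wedge\mathsf M\|\leq Ce^{S+2T_4+\eta T/2}.
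\]
Since $2T_4\leq\nu T/2$, we get $|m_2|<e^{(\nu/2+\eta)T}$ for large $T$.

The system is Hamiltonian in the variables $p_i$ and $e^{-\int_0^t\omega}\pi_i$. So $e^{-\nu T/2}\mathsf M$ is symplectic, its eigenvalues come in reciprocal pairs, and $|m_2|\geq e^{\nu T/2}$. An eigenvector for $m_2$ gives a non-zero solution with $w(\Lambda y)=\Lambda m_2\,w(y)$. Its exponent lies in $[s_0,s_0+\eta)$, and it is not $s_0$ by Lemma \ref{lem: linear}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: varphi}]
The number $\nu$ in \eqref{eq: nu} lies in $(0,2)$.

\textbf{Step 1: the function $\varphi$.}
Differentiating \eqref{eq: planar profile} gives
\[
(-1)^j\bar f^{(j)}(\tau)=\tau^{-j}\bar f(\tau)\Big(\prod_{i=1}^j\big(i+\tfrac\omega2\big)+O(1/\ell)\Big),
\]
uniformly in $T$ and $\tau$. We fix $\ell$, depending only on $d$, so that these functions are positive for all $j\leq d+1$. Define
\[
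f(\tau)=(-\pi)^{1-d}\int_{\R^d}\bar f^{(d-1)}(\tau+|\xi|^2)\,d\xi.
\]
Then $f$ satisfies \eqref{eq: profile}, and $f>0$, $f'<0$, $f''>0$. Applying the identity $\int_{\R^2}h(\tau+|\xi|^2)\,d\xi=\pi\int_\tau^\infty h$ a total of $d-1$ times, we find
\begin{equation}\label{eq: marginal}
\int_{\R^{d-2}}f(|y|^2+|x'|^2)\,dx'=\bar f(|y|^2).
\end{equation}
For $d=2$ this means $f=\bar f$.

Define $\varphi$ on $(0,1]$ by
\[
\varphi\big(f(\tau)/f(1)\big)=-f'(\tau)/f(1),\qquad\tau\geq1,
\]
and put $\varphi(s)=\varphi(1)s^q$ for $s>1$. Then $\varphi$ is positive, continuous and increasing, and $\exp_\varphi(-\tau)=f(1+\tau)/f(1)$. By \eqref{eq: profile}, $-f'$ is comparable to $f^{1+2/(d+\nu)}=f^q$. Hence $\varphi\in\Phi_q$ and $G=G_\varphi$.

By Theorem \ref{thm: criterion}, it suffices to find an exponent in $(s_0,2)$. For $d=2$ this is Proposition \ref{prop: planar}.

\textbf{Step 2: dimensions $d\geq3$.}
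For $0\neq\xi\in\R^2$, at most one of the numbers $\ip{e_j^\perp}{\xi}$ vanishes, while a non-zero vector of $E\otimes\C$ has at least two non-zero entries. By Plancherel's theorem there is thus an absolute constant $c_0\in(0,1)$ such that
\begin{equation}\label{eq: Korn}
\sum_j\int_{\R^2}\ip{\bar B_j\nabla U_j}{\nabla U_j}\geq2c_0\int_{\R^2}|\nabla U|^2
\end{equation}
for all $\varepsilon\geq0$ and all $U\in H^1(\R^2;E\otimes\C)$. Apply Proposition \ref{prop: planar} with $\eta=\min\{c_0/4,2-s_0\}$. It gives an odd planar solution $\bar w\in\W_{z_0+\zeta_0}$, where $\Re z_0=s_0$ and $0<\zeta_0<\eta$.

Write $x=(y,x')\in\R^2\times\R^{d-2}$ and take $B_j=\bar B_j\oplus\beta I$ with $\beta$ large. Let $\V$ consist of the $E\otimes\C$-valued $u\in H^1_{\rm loc}(\R^d\setminus\{0\})$ that are odd in $y$ and satisfy $u(\Lambda x)=\Lambda^{z_0}u(x)$, normed by $H^1(\Omega)$. Let $\mathcal H=L^2(\Omega)$, and put
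\begin{align*}
a_\zeta(u,u')&=\sum_j\int_\Omega\ip{\bar B_j\nabla_y(|y|^\zeta u_j)}{\nabla_y(|y|^{-\bar\zeta}u_j')}\rho_\infty,\\
b(u,u)&=\int_\Omega|\nabla_{x'}u|^2\rho_\infty.
\end{align*}
Since $u$ is odd in $y$, Wirtinger's inequality on circles gives
\begin{equation}\label{eq: Wirtinger}
\int_\Omega|y|^{-2}|u|^2\rho_\infty\leq\int_\Omega|\nabla_yu|^2\rho_\infty.
\end{equation}
So $a_\zeta$ is bounded, and
\[
|a_\zeta(u,u)-a_0(u,u)|\leq(2|\zeta|+|\zeta|^2)\int_\Omega|\nabla_yu|^2\rho_\infty.
\]
Choose $\psi\in C_c^\infty(\R^d\setminus\{0\})$ with $\sum_{j\in\mathbb Z}\psi(\Lambda^jx)^2=1$. Apply \eqref{eq: Korn} to $\psi\rho_\infty^{1/2}u$ on each plane $x'=\text{const}$, integrate over $x'$, and absorb the cross terms. This gives
\[
a_0(u,u)\geq c_0\int_\Omega|\nabla_yu|^2\rho_\infty-C\int_\Omega|u|^2.
\]
Hence \eqref{eq: Garding} holds for $|\zeta|<c_0/4$.

The space $\V_0$ consists of functions of $y$ alone. The measure integrated in $a_\zeta$ is invariant under $x\mapsto\Lambda x$, so we may replace $\Omega$ by $\{1<|y|<\Lambda\}$. By \eqref{eq: marginal}, $a_\zeta|_{\V_0}$ is then the corresponding planar form with weight $\bar f(|y|^2)$. It is positive definite at $\zeta=0$. By \eqref{eq: Green}, it has the null vector $|y|^{-\zeta_0}\bar w$ at $\zeta_0$. This function belongs to $\V$, since $s_0>1$ makes it locally Lipschitz.

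For large $\beta$, Lemma \ref{lem: penalty} gives a null vector $u$ of $a_\zeta+\beta b$ with $0<\Re\zeta<\eta$. The factor $|y|^\zeta$ commutes with $\nabla_{x'}$, and $L_\infty$ preserves parity in $y$. So $w=|y|^\zeta u$ is a weak solution of $L_\infty w=0$ on $\{y\neq0\}$. By \eqref{eq: Wirtinger}, $w\in H^1_{\rm loc}(\R^d\setminus\{0\})$. The set $\{y=0\}$ has codimension two, hence zero capacity, so the equation holds on all of $\R^d\setminus\{0\}$. By elliptic regularity $w\in\W_{z_0+\zeta}$. Thus $s_0+\Re\zeta\in(s_0,2)$ is an exponent, and Theorem \ref{thm: criterion} gives the curve of barycenters.
\end{proof}

\end{document}
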